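# A Sharp Norm Threshold for Training Input-Output Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sedghi and Anandkumar analyze recurrent neural networks (RNN) with activations of degree $l$ under the condition $\|A_1\|+\|U\|\le 1$ on the input and recurrent weights. We determine how far the constant $1$ can be raised, for the activation $z^l$, before learning to label sequences becomes impossible. For sequences of length $T$, the threshold is
$$1+\frac{2\pi^2+o(1)}{(l-1)T^2}.$$
Below it, a polynomial-time kernel method succeeds with sample complexity independent of the width, the input dimension and $T$. Above it, no such sample bound exists, and if one-way functions exist, no polynomial-time method beats random guessing. For a single long sequence, the threshold is exactly $1$. For every $\delta>0$ we construct networks with $\|A_1\|+\|U\|\le1+\delta$, invertible weight matrices, bounded hidden states and i.i.d. smooth inputs. Their weights can be estimated at rate $n^{-1/2}$, yet no estimator of their outputs is consistent.

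## 1 Introduction

Guarantees for training RNNs usually require the weights to be small. In the spectral approach of Sedghi and Anandkumar [18], the inputs lie in the unit ball and the activations are polynomials of degree $l$. Their sample complexity theorem assumes
$$\|A_1\|+\|U\|\le 1\qquad\text{and}\qquad\|U\|\le 1/l. \tag{1}$$
The first inequality, their Assumption 1(b), is introduced to keep the hidden state bounded. This suggests that it is a convenience, and that one could assume a bounded state instead. We show that it marks a phase transition in the ability to label sequences.

A lower bound this close to (1) faces three difficulties. (i) With slack $\delta$, the state needs about $\delta^{-1/2}$ steps to grow appreciably, and a sharp constant requires a construction that wastes almost none of them. (ii) Once the state is large, power activations tend to make it explode or collapse doubly exponentially. The model has no biases and no saturation, and the input is then tiny compared with the state. (iii) Small continuous fluctuations of the input can reveal the weights. Score function methods rely on this, so a lower bound has to account for it.

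### 1.1 Summary of Results

Our contributions are: (i) a simulation theorem for networks that violate (1) by an arbitrarily small amount, (ii) matching upper and lower bounds on the permissible slack for sequences of length $T$, and (iii) an unconditional impossibility result for non-degenerate networks observed along one sequence.

**Simulation:** A chain of neurons produces one large pulse, and a small feedback loop turns it into a stable, large, constant signal. With this signal available, small weights can implement arbitrary polynomial recurrences (Theorem 2).

**Sharp threshold:** Let the slack be $\beta/T^2$, and let $\beta_l=2\pi^2/(l-1)$. For $\beta<\beta_l$, learning is efficient under every input distribution (Theorem 3). For $\beta>\beta_l$, it is hard under a known Markov input, even with polynomially bounded states (Theorem 4).

**Recovery without prediction:** The guarantees in [18] concern the weights, and ours concern the outputs. Theorem 5 shows that the two goals separate for every fixed positive slack. A score function estimator still recovers the weights, but the outputs cannot be estimated even on the training sequence.

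All our hard networks satisfy $\|U\|\le1/l$, so only the first inequality in (1) is relaxed. Those of Theorem 4 are rank deficient, and those of Theorem 5 have full rank.

**Related work:** **(a) Norm-based upper bounds:** Vardi, Shamir and Srebro [20] prove width-independent bounds for feedforward networks with power activations. Recursive kernels appear in [8, 22]. Theorem 3 combines these ideas with a classical escape-time calculation [10, 17]; the main novelty of this paper is in the lower bounds. Chen, Li and Zhao [2] give RNN generalization bounds whose form changes at a critical recurrent norm. These are upper bounds and do not locate a limit to learnability.

**(b) Lower bounds:** Sample complexity can grow linearly with the sequence length [3, 11]. Recurrent networks [19] and polynomial networks [13] can simulate general computation, which gives cryptographic hardness in the manner of [5, 9]. Magen, Joshi and Vardi [14] recently obtained hardness from one-way functions for a single autoregressive neuron. These results do not constrain the weights to lie near (1), and we know of no earlier sharp threshold for the present model. A similar use of a recursion just beyond its critical point appears in hardness results for the independent set polynomial [4].

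**(c) Chaotic signals:** Lalley [12] shows that certain chaotic orbits cannot be recovered from Gaussian noise. McGoff and Nobel [15] show that positive entropy can make least squares inconsistent, and Mikhaeil et al. [16] relate chaos to exploding gradients in RNNs. The obstruction in Theorem 5 is of this kind. The new point is that it begins exactly at the boundary of (1).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $x[t]=(x_1,\dots,x_t)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $e_j$ is a standard basis vector, and $z^{*l}$ is the elementwise power. The integer $l\ge2$ is fixed. Unless stated otherwise, constants $C$ and those in $O(\cdot)$ depend only on $l$.

**Row-wise Kronecker power:** The matrix $W^{\odot l}$ is obtained by replacing each row of $W$ by its $l$-th Kronecker power. It is a submatrix of $W^{\otimes l}$, and
$$(W\phi)^{*l}=W^{\odot l}\phi^{\otimes l},\qquad \|W^{\odot l}\|\le\|W\|^l. \tag{2}$$

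### 2.1 Problem Formulation

We use the input-output RNN of [18] with the power activation:
$$z_t=A_1x_t+Uh_{t-1},\qquad h_t=z_t^{*l},\qquad f_t=A_2^\top h_t,\qquad h_0=0,$$
where $\|x_t\|\le1$. Given the inputs, the labels $y_t$ are independent, have mean $f_t$, and have variance at most $1$ in each coordinate. Let $\mathcal R(\delta)$ be the class of networks, of any dimensions $d_x,d_h,d_y$, with
$$\|A_1\|+\|U\|\le1+\delta,\qquad \|A_2\|\le1.$$

**Sequences of length $T$:** The output is scalar. The learner receives $n$ i.i.d. fully labeled sequences and the inputs of one more. Its risk is $\mathbb E(\hat f_T-f_T)^2$ on the new sequence.

**Single sequence:** The learner receives $(x_t,y_t)_{t\le n}$, as in [18]. Its error is $\frac1n\sum_{t\le n}\|\hat f_t-f_t\|^2$.

**Smoothed inputs:** Our lower bounds use noisy one-hot encodings of letters $\sigma_t$:
$$x_t=(1-\eta)e_{\sigma_t}+\eta\zeta_t,\qquad 0<\eta<1/4. \tag{3}$$
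The coordinates of $\sqrt{d_x}\,\zeta_t$ are i.i.d., with density proportional to $\exp(-1/(1-u^2))$ on $(-1,1)$. Then $\|x_t\|<1$ and $x_t$ determines $\sigma_t$. Hence the inputs are Markov, or i.i.d., whenever the letters are.

### 2.2 Review of score functions and pseudorandom functions

The score function of order $j$ of a density $p_x$ is $\mathcal S_j=(-1)^j\nabla^{(j)}p_x/p_x$. For a smooth, compactly supported density, integration by parts gives $\mathbb E[G(x)\otimes\mathcal S_j(x)]=\mathbb E[\nabla^{(j)}G(x)]$ for smooth $G$. The scores of (3) are explicit and have finite moments of all orders.

**Remark on bounded scores:** The analysis in [18] also treats $\mathcal S_2$ and its gradient as bounded. A smooth, compactly supported density cannot have bounded $\mathcal S_2$, because Grönwall's inequality would force it to vanish. We therefore keep the input bound exactly and have finite moments for the scores.

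We take one-way functions to be secure against polynomial-size circuits. If they exist, then by [5, 7] there is a polynomial-time computable family $g_\kappa:\{0,1\}^k\to\{0,1\}$, $\kappa\in\{0,1\}^k$, with the following property. Every polynomial-size oracle circuit has negligible advantage in distinguishing $g_\kappa$, for uniform $\kappa$, from a uniformly random function.

## 3 Simulation just above the threshold

### 3.1 Escape time

For $\delta\ge0$, define
$$a=1-\frac1l+\delta,\qquad r_0=0,\qquad r_j=a+\frac{r_{j-1}^l}{l},\qquad N(\delta)=\min\{j:r_j>\rho\}, \tag{4}$$
where $\rho=l^{1/(l-1)}\in(1,2]$. Above $\rho$, the map $z\mapsto z^l/l$ increases $z$ without help from the input.

**Lemma 1 (Escape time).** *We have $N(0)=\infty$ and $N(\delta)<\infty$ for $\delta>0$. Moreover, $\delta N(\delta)^2\to\beta_l=2\pi^2/(l-1)$ as $\delta\downarrow0$.*

For proof, see Appendix A.1.

### 3.2 Simulation of polynomial recurrences

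Let $0<\delta\le1/l$ and $m=N(\delta)+1$, so that $m\ge3$. We call the word $1,2,\dots,m$ the *password*. Given a delay $m'$, let $\tau$ be $m'+1$ plus the first time at which the letters complete the password. Put
$$\bar v_t=\mathbf 1[t\ge\tau],\qquad \bar b_t=\mathbf 1[t\ge\tau+2,\ \sigma_{t-1}\text{ is odd}].$$
These are a constant signal and a stream of data bits, both switched on by the password.

A *program* is a map $F(s,v,b)$, with $v,b$ scalars and values in the same space as $s$, whose coordinates are sums of monomials of degree exactly $l$. Its *size* is the sum of $\max(1,|c|)$ over the coefficients $c$ of its listed monomials.

**Theorem 2 (Simulation).** *There is a constant $C_0=C_0(l)$ with the following property. Let $0<\delta\le1/l$, $0<\gamma<1$, $d\ge m$, $S\ge1$ and $M=Sd/(\gamma\delta)$. There is a delay $m'=O(\log M)$ such that every program $F$ of size at most $S$ has a network with $d$ inputs, $O(m+S+\log M)$ neurons, and*
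$$\|A_1\|\le1-1/l+\delta+\gamma,\qquad\|U\|\le1/l.$$
*The network has linear readouts $s_t,v_t,b_t$ of $h_t$, each coordinate having a coefficient vector of norm at most $1/3$, such that:*

1. *$s_t=F(s_{t-1},v_{t-1},b_{t-1})$, identically in $x_t$ and $h_{t-1}$.*
2. *The values $v_t,b_t$ are read from a subnetwork, the front end, which does not depend on $F$ and receives no connections from the other neurons.*
3. *If $\|x_j-e_{\sigma_j}\|\le M^{-C_0}$ for all $j\le t$, then $|v_t-\bar v_t|\le\gamma$ and $|b_t-\bar b_t|\le\gamma$. If also $\|s_{t-1}\|_\infty\le3$, then $\|h_t\|\le M^{C_0}$.*

*Part 3 remains true if an error of at most $M^{-C_0}$ is added to every preactivation up to time $t$.*

**Proof Sketch:** A chain of $m$ neurons, each reading its own input coordinate, attains the growth in (4) when the password arrives. A few more neurons amplify the result into a large pulse.

Variables stored at a large scale can be multiplied using small weights, because the activation has degree greater than one. We would like to hold such a variable $v$ at the value $\alpha^l$, where $\alpha=\sum_jx_{t,j}\approx1$. The monomial $\alpha^l$ has no large factor, so it would need large weights. We replace it by its tangent line at $v$:
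$$\Psi(v,\alpha)=v^l+l\,v^{l-1}(\alpha-v). \tag{5}$$
Every monomial of $\Psi$ contains $v$. In addition, $\Psi(1,1)=1$ and $\partial_v\Psi(1,1)=0$. Two applications of $\Psi$, through an intermediate scale, give a feedback loop with small weights and a nilpotent linearization. For proof, see Appendix B.

## 4 Algorithm and Lower Bounds

### 4.1 Learning up to the threshold

Put $a'=(1-1/l)(1+\delta)^{l/(l-1)}$. Define a kernel on sequences, equal to zero when either sequence is empty, by
$$\mathcal K(x[t],x'[s])=a'\langle x_t,x'_s\rangle+\frac1l\,\mathcal K(x[t-1],x'[s-1])^l.$$
Given sequences $X_1,\dots,X_n$ with final labels $Y_1,\dots,Y_n$, the algorithm is online gradient descent:
$$G_1=0,\qquad G_{i+1}=G_i+\frac{Y_i-G_i(X_i)}{2l\sqrt n}\,\mathcal K(X_i,\cdot)^l. \tag{6}$$
For a single sequence, take $X_t=x[t]$ and predict $G_t(X_t)$. For sequences of length $T$, predict with $\frac1n\sum_{i\le n}G_i$. These take $O(n^2d_x)$ and $O(n^2Td_x)$ arithmetic operations, respectively.

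**Theorem 3 (Learning below the threshold).** *For every input distribution and every width, the expected error of (6) per output coordinate is at most $(64l^2+1)/\sqrt n$ in each of these cases:*

1. *a single sequence from a network in $\mathcal R(0)$;*
2. *sequences of length $T$ from a network in $\mathcal R(\beta/T^2)$, where $0\le\beta<\beta_l$ and $T\ge T_0(\beta,l)$.*

**Proof Sketch:** The output is linear in the features of $\mathcal K^l$. The norms of both the features and the coefficient vector are controlled by (4), so they remain bounded until the escape time. For proof, see Appendix A.2.

### 4.2 Hardness beyond the threshold

**Theorem 4 (Lower bound for sequences of length $T$).** *Fix $\beta>\beta_l$ and let $T\to\infty$. In each case below, there are a known, geometrically ergodic Markov input of the form (3) and a distribution over networks in $\mathcal R(\beta/T^2)$, with $\|U\|\le1/l$ and labels in $\{-1,1\}$, such that:*

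1. *If one-way functions exist, every learner running in time polynomial in $T$ has average risk at least $1-o(1)$. The dimensions, $1/\eta$ and $\sup_t\|h_t\|$ are at most $T^{O(1)}$.*
2. *For any given $n\le2^{o(T)}$, every learner using $n$ sequences has average risk at least $1-o(1)$, with no computational assumption. The dimensions, $1/\eta$ and $\sup_t\|h_t\|$ are at most $(nT)^{O(1)}$.*

*For every fixed $\delta>0$, both statements also hold for $\mathcal R(\delta)$ with i.i.d. inputs of fixed dimension.*

Predicting zero has risk at most $1$, so these learners gain essentially nothing from the data.

**Proof Sketch:** We run a self-correcting Boolean circuit that applies a pseudorandom function, or a random one, to recent data bits. Numerical errors inside the circuit depend on the secret function. A final sequence of contracting gates makes this dependence exponentially small. For proof, see Appendix C.

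### 4.3 Inconsistency for non-degenerate networks

**Theorem 5 (Lower bound for a single sequence).** *For every $\delta>0$ there are constants $c,H,\theta_0>0$, an i.i.d. input of the form (3), and networks $(A_1,U_\theta,A_2)\in\mathcal R(\delta)$, $\theta\in[0,\theta_0]$, with labels $y_t=f_t+\mathcal N(0,I)$, such that:*

1. *All three matrices are square with smallest singular value at least $c$. Moreover, $\|U_\theta\|\le1/l$ and $\|h_t\|\le H$ for all $t$.*
2. *A score function estimator satisfies $\mathbb E\|\hat U-U_\theta\|^2=O_\delta(1/n)$, uniformly in $\theta$.*
3. *For every sequence of estimators of $(f_t)_{t\le n}$ from $(x_t,y_t)_{t\le n}$, for almost every $\theta$, almost surely*
$$\liminf_{n\to\infty}\frac1n\sum_{t\le n}\|\hat f_t-f_t\|^2\ge c.$$

**Proof Sketch:** The program doubles an angle, starting from $\theta$. This expansion survives a small perturbation that makes the matrices invertible. Estimating most outputs requires $\Omega(n)$ digits of $\theta$, and we choose $A_2$ so that the labels carry too little information to supply them. For proof, see Appendix D.

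## 5 Conclusion

The condition $\|A_1\|+\|U\|\le1$ suffices for learning to label a sequence, without rank or mixing assumptions. Its constant cannot be increased, even for full-rank networks with bounded states. On sequences of length $T$, the available slack is asymptotically $\beta_l/T^2$.

The sharp constant uses a Markov input that supplies the password immediately. With our i.i.d. inputs, the expected wait for the password is exponential in $m\log m$. The permissible slack as a function of $T$, for i.i.d. inputs and bounded states, remains open.

## Appendix A. Proofs of Lemma 1 and Theorem 3

### A.1 Proof of Lemma 1

The increments are $r_j-r_{j-1}=\delta+g(r_{j-1})$, where $g(r)=1-1/l+r^l/l-r$. On $[0,\infty)$, this function is nonnegative and vanishes only at $1$. If $\delta=0$, then $r_j<1$ by induction. If $\delta>0$, every increment is at least $\delta$.

Fix a small $\epsilon>0$ and let $\delta\to0$. The orbit spends $O_\epsilon(1)$ steps in $[0,\rho]\setminus[1-\epsilon,1+\epsilon]$. Within $2\epsilon$ of $1$ we have $|g'|=O(\epsilon)$, so $\delta+g$ changes by a factor $1+O(\epsilon)$ across one step. Each such step therefore contributes $1+O(\epsilon)$ to $\int dr/(\delta+g(r))$. Since $g(1+s)=\frac{l-1}2s^2(1+O(s))$,
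$$N(\delta)=(1+O(\epsilon))\int_{-\epsilon}^{\epsilon}\frac{ds}{\delta+(l-1)s^2/2}+O_\epsilon(1)=(1+O(\epsilon)+o(1))\sqrt{\beta_l/\delta}.$$
Let $\epsilon\to0$. ∎

### A.2 Proof of Theorem 3

We may assume that the output is scalar and $A_1\ne0$.

**Rescaling:** Replacing $(A_1,U,A_2)$ by $(\lambda A_1,\lambda^{1-l}U,\lambda^{-l}A_2)$ preserves the output. Take $\lambda=a'/\|A_1\|\ge1-1/l$. The AM–GM inequality gives
$$\|A_1\|^{l-1}\|U\|\le(1+\delta)^l(1-1/l)^{l-1}/l=(a')^{l-1}/l.$$
After rescaling, therefore, $\|A_1\|=a'$, $\|U\|\le1/l$ and $\|A_2\|\le4$.

Write $a'=1-1/l+\delta'$, so that $\delta'=\delta+O(\delta^2)$, and use $\delta'$ in (4). In the single-sequence case, set $T=n$. In both cases Lemma 1 gives $r_T\le\rho$.

**Features:** Define nested Euclidean spaces by $\mathcal H_0=\{0\}$ and $\mathcal H_t=\mathbb R^{d_x}\oplus\mathcal H_{t-1}^{\otimes l}$. Starting from zero, put
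$$\phi_t=\sqrt{a'}\,x_t\oplus l^{-1/2}\phi_{t-1}^{\otimes l},\qquad W_t=\big[\,A_1/\sqrt{a'},\ \ \sqrt l\,UW_{t-1}^{\odot l}\,\big].$$
The kernel of $\phi$ is $\mathcal K$. By induction and (2), $W_t$ extends $W_{t-1}$ and $z_t=W_t\phi_t$. Also,
$$\|\phi_t\|^2\le a'+\|\phi_{t-1}\|^{2l}/l,\qquad\|W_t\|^2\le a'+\|W_{t-1}\|^{2l}/l,$$
so both squared norms are at most $r_t$. Hence $f_t=\langle w,\phi_t^{\otimes l}\rangle$ for all $t\le T$, where $w=(W_T^{\odot l})^\top A_2$. Since $\rho^l\le2l$, we have $\|w\|^2\le32l$ and $\|\phi_t^{\otimes l}\|^2\le2l$.

**Error bound:** We use the standard potential argument [1]. Let $w_i$ be the coefficient vector of $G_i$, let $\mu=1/(2l\sqrt n)$, and let $\mathcal E_i$ be the expected squared error of $G_i(X_i)$. Expanding (6) gives
$$\mathbb E\|w_{i+1}-w\|^2\le\mathbb E\|w_i-w\|^2-2\mu\mathcal E_i+2l\mu^2(\mathcal E_i+1).$$
Since $2l\mu\le1$, summing gives $\frac1n\sum_i\mathcal E_i\le32l/(\mu n)+2l\mu=(64l^2+1)/\sqrt n$. For i.i.d. sequences, $\mathcal E_i$ is the risk of $G_i$, and convexity bounds the risk of the average. ∎

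## Appendix B. Proof of Theorem 2

Let $R=C_1M^2$ for a large constant $C_1$. Write $\eta_0=M^{-C_0}$, where $C_0$ is chosen last. Note that $M\ge6$, so constants can be absorbed into powers of $M$.

### B.1 Producing a pulse

Take a chain of $m+m'$ neurons with
$$z_t^{(j)}=a\,x_{t,j}\mathbf 1[j\le m]+h_{t-1}^{(j-1)}/l,\qquad h^{(0)}\equiv0.$$

**Exact inputs:** Suppose $x_t=e_{\sigma_t}$. Then $0\le z_t^{(j)}\le r_j$ for $j\le m$, and $z_t^{(m)}=r_m$ when the password ends at time $t$.

At all other times, $z_t^{(m)}\le r_m-a$. This is immediate if the last letter is wrong. If letter $j<m$ is wrong, neuron $j$ has value at most $r_{j-1}^l/l\le r_{j-1}$ at that time, because $r_{j-1}\le\rho$. The chain then lags by one step, so
$$z_t^{(m)}\le r_{m-1}\le r_{m-1}^l/l=r_m-a.$$
The same bound holds for $t<m$.

We have $a\ge1/2$ and $\rho+1/2\le r_m\le C$. Thus $r_m/\rho>1$ and $(r_m-a)/r_m<1$ are both bounded away from $1$. The last neuron satisfies
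$$p_t:=\frac{h_t^{(m+m')}}P=\bigg(\frac{z^{(m)}_{t-m'}}{r_m}\bigg)^{l^{m'+1}},\qquad P:=\rho^l\,(r_m/\rho)^{l^{m'+1}}.$$
Choose the least $m'\ge0$ with $P\ge R^4$ and $(1-a/r_m)^{l^{m'+1}}\le1/R$. Then $l^{m'}=O(\log R)$ and $P\le R^{O(1)}$.

Let $\bar p_t$ indicate that the password ends at time $t-m'$. We have shown that $|p_t-\bar p_t|\le1/R$. The password cannot overlap itself, so times with $\bar p_t=1$ are at least three apart.

**Perturbed inputs:** Let $\hat r_j$ be the peak exact preactivation of neuron $j$. Thus $\hat r_j=r_j$ for $j\le m$, and $\hat r_j=\hat r_{j-1}^l/l$ afterwards. Under the permitted perturbations, the largest error $\epsilon_j$ at neuron $j$ obeys
$$\epsilon_j\le2\eta_0+(\hat r_{j-1}+\epsilon_{j-1})^{l-1}\epsilon_{j-1}.$$
As long as the earlier errors are at most $1/(m+m')$, this gives
$$\epsilon_j\le2e^{l-1}(m+m')\,\Pi\,\eta_0,\qquad\Pi=\prod_{i<m+m'}\max(1,\hat r_i)^{l-1}.$$

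By convexity, $r_i^{l-1}\le(r_{i+2}-r_{i+1})/(r_{i+1}-r_i)$. The factors with $i<m$ and $r_i\ge1$ therefore telescope to at most $C/\delta$. For $i\ge m$ we have $\hat r_i^{l-1}=l\hat r_{i+1}/\hat r_i$, and these factors multiply to at most $l^{m'}P$. Hence $\Pi\le M^{O(1)}$. For large $C_0$, we obtain $|p_t-\bar p_t|\le2/R$, and all chain activations have magnitude at most $2P$.

### B.2 Realizing the updates with small weights

Let $\alpha_t=\sum_{j\le d}x_{t,j}$ and $\xi_t=\sum_{j\le d,\ j\text{ odd}}x_{t,j}$. With all variables initially zero and $\Psi$ as in (5), we implement
$$\begin{aligned}
q_t&=\Psi(v_{t-1},\alpha_t)+p_{t-1}^{l-1}(p_{t-1}-v_{t-1}), & c_t&=v_{t-1}^{l-1}\xi_t,\\
v_t&=\Psi(v_{t-1},q_{t-1})+p_{t-1}^{l-1}(p_{t-1}-v_{t-1}),\qquad & b_t&=v_{t-1}^{l-1}c_{t-1},\\
s_t&=F(s_{t-1},v_{t-1},b_{t-1}).
\end{aligned} \tag{7}$$
These updates are homogeneous of degree $l$ and have total size $S'=S+O(1)$.

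Assign level $-1$ to $\alpha,\xi$, level $1$ to $q,c$, and level $3$ to $p,v,b$ and the coordinates of $s$. In every monomial of (7), the levels of the factors sum to at least one more than the level of the updated variable. Indeed, the smallest sums are $3(l-1)-1\ge2$ for a variable of level $1$, and $3(l-1)+1\ge4$ for a variable of level $3$.

For each monomial $u_1\cdots u_l$, create $2^l$ neurons with preactivations $\sum_i\varepsilon_iR^{\operatorname{lev}(u_i)}u_i$, where $\varepsilon\in\{-1,1\}^l$. We apply the polarization identity
$$w_1\cdots w_l=\frac1{2^l\,l!}\sum_\varepsilon\varepsilon_1\cdots\varepsilon_l\Big(\sum_i\varepsilon_iw_i\Big)^l.$$
For each updated variable $u$, it expresses $R^{\operatorname{lev}(u)}u_t$ as a linear form in $h_t$. By the level inequality, this form has $\ell_1$ norm at most $S'/R$. The same bound holds for $R^3p_t$, since $P\ge R^4$.

These forms define the readouts, and each depends only on the coefficients of its own update. Substituting them into the preactivations defines the new rows of $A_1$ and $U$. Then (7) holds identically.

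The new rows have spectral norm at most $2^llS'd/R\le\gamma$ in $A_1$, and at most $2^llS'^2/R\le1/l$ in $U$. Thus $\|A_1\|\le a+\gamma$. The chain rows of $U$ form a shift with weight $1/l$. They use columns disjoint from those of the new rows, which read only the last chain neuron and the new neurons. Thus $\|U\|\le1/l$.

The front end consists of the chain and the neurons for $q,v,c,b$. This proves the norm bounds and Parts 1 and 2.

### B.3 Stability of the front end

With $p_t=\bar p_t$ and exact inputs, (7) has the solution $q_t=v_t=\bar v_t$ and $b_t=\bar b_t$. The first pulse moves $(q,v)$ from $(0,0)$ to $(1,1)$, and later pulses leave it there.

At a step without a pulse, the exact state does not change. The Jacobian of the $(q,v)$ update is then
$$\begin{pmatrix}0&*\\0&0\end{pmatrix}\ \text{at }(0,0),\qquad\begin{pmatrix}0&0\\l&0\end{pmatrix}\ \text{at }(1,1).$$
Both matrices have square zero. Any four consecutive steps include two consecutive steps without a pulse. Hence every product of four consecutive Jacobians along the exact solution vanishes.

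The errors in $p,\alpha,\xi$ are $O(1/R)$. While the variables are bounded, the preactivations are $O(R^3)$, so for large $C_0$ the preactivation errors add $O(1/R)$ to each update. Let $\epsilon_t$ now denote the error in $(q_t,v_t)$. When $\epsilon_t$ and $1/R$ are below a small constant, Taylor's theorem gives
$$\epsilon_{t+j}\le C(\epsilon_t+1/R)\quad(j\le3),\qquad\epsilon_{t+4}\le C(\epsilon_t^2+1/R).$$
Since $\epsilon_0=0$, induction gives $\epsilon_t=O(1/R)$ for all $t$. The errors in $c_t$ and $b_t$ are then $O(1/R)$ as well, and all these errors are at most $\gamma$.

Finally, if $\|s_{t-1}\|_\infty\le3$, every preactivation outside the chain is $O(R^3)$. This gives $\|h_t\|\le M^{O(1)}$ and proves Part 3. ∎

## Appendix C. Proof of Theorem 4

We apply Theorem 2 with $\gamma=T^{-3}$, and take $2\eta=M^{-C_0}$ in (3).

**The function:** For Part 1, let $g$ be a pseudorandom function on $k=\lfloor T^c\rfloor$ bits. Choose $c>0$ small enough that $g$ has circuits of size at most $\sqrt T$. For Part 2, let $g$ be uniformly random on $k=\lceil2\log_2(nT)\rceil$ bits. A lookup tree computes it in depth $O(k)$ and size $2^{O(k)}$. In both cases, $k$ and the depth are $o(T)$, and $nT2^{-k}\to0$.

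Convert the circuit into a layered circuit of AND and XOR gates, with the inputs and constants in layer zero. Values are copied by $\mathrm{AND}(u,u)$. Append $k$ copy gates to the output, and let $D=o(T)$ be the resulting depth.

**The letters:** Fix $\beta'\in(\beta_l,\beta)$ and use slack $\beta'/T^2$ in Theorem 2, with $d=m+2$. Start at $\sigma_1=1$. Move from $j$ to $j+1$ when $j<m$, and otherwise to a uniform element of $\{m+1,m+2\}$. This chain is stationary after $m$ steps from any start. By Lemma 1, $\tau\le(1-c')T$ for some fixed $c'>0$ and all large $T$.

For fixed $\delta$, use slack $\min(\delta/2,1/l)$ and i.i.d. uniform letters from an alphabet of even size $d\in\{m,m+1\}$. Then $\tau\le T/2$ with probability $1-o(1)$. In both settings, the letters after the first password have independent uniform parities.

**The program:** Each gate is followed by an error-restoring step, in the spirit of [21]. Let $Q(u,u')=uu'$ for AND and $Q(u,u')=(u-u')^2$ for XOR. A gate with inputs $u,u'$ uses three coordinates of $s$:
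$$o'_t=v_{t-1}^{l-2}Q(u_{t-1},u'_{t-1}),\qquad o''_t=v_{t-1}^{l-2}(o'_{t-1})^2,\qquad o_t=v_{t-1}^{l-2}o''_{t-1}(2v_{t-1}-o''_{t-1}).$$
Wire the constant $1$ to $v$. Supply the $k$ inputs by $b$ and a chain of copy gates. Use a size bound $S$ that does not depend on $g$.

With the exact signals $\bar v,\bar b$, the circuit inputs at time $t$ are
$$B_t=(\bar b_t,\bar b_{t-3},\dots,\bar b_{t-3(k-1)}),$$
where values at nonpositive times are zero. Every gate maps zero inputs to zero. Hence the exact final output is $\bar v_{t-3D}\,g(B_{t-3D})$.

At every exact operating point, the three-step map from $(u,u')$ to $o$ has zero gradient. If $\bar v=1$ at its first step, the map is $2Q^2-Q^4$ with $Q\in\{0,1\}$. Otherwise $u=u'=0$, where $\nabla Q=0$.

Input errors $\epsilon\le1$ therefore cause output error at most $C(\epsilon^2+\gamma)$. By induction over the gates, every coordinate of $s_t$ is within $O(\gamma)$ of its exact value, at all times. Theorem 2 now gives the claimed state bounds. In this neighborhood, each copy gate contracts differences in its input by a factor $O(\gamma)\le1/2$.

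Let $o_t$ now denote the final output, and set $f_t=(1-1/T)(2o_t-v_t)$. Then $\|A_2\|\le1$ and $|f_t|\le1$, so $f_t$ is the mean of a label in $\{-1,1\}$.

**Removing the leakage:** Define $\tilde f_t$ by running the last $k$ gates with the actual signal $v$, starting from the exact Boolean value. The contraction gives $|f_t-\tilde f_t|\le2^{-k}$, and again $|\tilde f_t|\le1$. Using $\tilde f$ for the training labels changes their joint law by at most $nT2^{-k}=o(1)$ in total variation.

The front end does not depend on $g$. Hence $\tilde f_t$ depends on $g$ only through the single value $g(B_{t-3D})$.

**The risk:** Clip the prediction to $[-1,1]$, which cannot increase its risk. Let $B^*$ be $B_{T-3D}$ for the test sequence, and put $\chi=2g(B^*)-1$. On the event that $\tau$ satisfies the bound above, $f_T=\chi+o(1)$, and $B^*$ is uniform and independent of the training data.

Suppose $g$ is uniformly random. The training labels generated from $\tilde f$ use $g(B^*)$ with probability $o(1)$. If they do not use it, $\chi$ is an independent fair sign. Thus $\mathbb E[\hat f_T\chi]=o(1)$.

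For a polynomial-time learner, the same holds when $g$ is pseudorandom. Otherwise, an oracle circuit could generate the data from $\tilde f$, run the learner, and accept with probability $(1+\hat f_T\chi)/2$. This would distinguish $g$ from a random function. Polynomially many bits of precision suffice, because the simulation has $T$ steps, each with a polynomial Lipschitz constant on the region visited.

In either case,
$$\mathbb E(\hat f_T-f_T)^2\ge\mathbb Ef_T^2-2\mathbb E[\hat f_Tf_T]\ge1-o(1).\qquad∎$$

## Appendix D. Proof of Theorem 5

### D.1 Construction and bounded states

Use slack $\min(\delta/2,1/l)$, a sufficiently small constant $\gamma\le\delta/2$, and i.i.d. uniform letters in $[m]$. Take $2\eta=M^{-C_0}$. The time $\tau$ has an exponential tail.

Consider the program $F_\theta$ with complex coordinates $w,\omega$, stored as pairs of reals, and real coordinates $\nu,u$. With all right-hand sides evaluated at time $t-1$, it is
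$$u_t=v^l,\qquad\omega_t=v^{l-2}w^2,\qquad\nu_t=v^{l-2}(2v^2-|w|^2),\qquad w_t=v^{l-2}\omega\nu+e^{i\theta}v^{l-1}(v-u).$$
Let $A^0,U^0_\theta$ be the matrices constructed in Appendix B, and put $H=M^{C_0}$. The matrix $U^0_\theta$ and the readout of $s$ are affine in $(\cos\theta,\sin\theta)$. The matrix $A^0$ and the readout of $\omega$ do not depend on $\theta$.

Add input coordinates, with zero columns in $A^0$, until $d_x=d_h$. Set
$$A_1=(1-\epsilon)A^0+\frac\epsilon2I,\qquad U_\theta=(1-\epsilon)U^0_\theta+\frac\epsilon lI,\qquad A_2=\lambda I,\qquad\lambda=\frac1{5H}.$$
The norm bounds hold by convexity. The determinants of $A_1$ and $U_0$ are nonzero polynomials in $\epsilon$, so both matrices are invertible for all small $\epsilon>0$. We choose $\epsilon$ after $\gamma$. We then choose $\theta_0\le1/2$ so that $U_\theta$ is invertible on $[0,\theta_0]$. The perturbed front end is still autonomous and independent of $\theta$.

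Write
$$s_t=F_\theta(s_{t-1},\bar v_{t-1})+E_t.$$
We prove $\|h_t\|\le H$ and $\|s_t\|_\infty\le3$ by induction. If they hold at earlier times, then for small $\epsilon$ the preactivation errors are within the tolerance of Theorem 2. This gives $\|h_t\|\le H$ and $\|E_t\|\le C\gamma$.

For $t\le\tau$, we have $s_t=O(\gamma)$, because $F_\theta(\cdot,0)$ vanishes to second order at zero. Next, $w_{\tau+1}=e^{i\theta}+O(\gamma)$. For $t\ge\tau$,
$$w_{t+2}=\Phi(w_t)+E'_t,\qquad\Phi(w)=w^2(2-|w|^2),\qquad|E'_t|\le C\gamma. \tag{8}$$
The radial map $r\mapsto1-(1-r^2)^2$ fixes $0$ and $1$, with zero derivative at both. Hence
$$w_{\tau+2j}=O(\gamma),\qquad|W_j|=1+O(\gamma),\quad\text{where }W_j:=w_{\tau+1+2j}.$$
Thus $\|s_t\|_\infty\le2+O(\gamma)$, which closes the induction and proves Part 1.

### D.2 Recovery of the weights

Let $a_j$ be the rows of the known matrix $A_1$, and put $Z_t=y_t\otimes\mathcal S_{l-1}(x_t)\otimes\mathcal S_l(x_{t-1})$. Integrating by parts in $x_t$ and then in $x_{t-1}$ gives
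$$\mathbb E\big[Z_t\mid x[t-2],y[t-2]\big]=\lambda\,(l!)^2\sum_{j,k}(U_\theta)_{jk}\;e_j\otimes a_j^{\otimes(l-1)}\otimes a_k^{\otimes l}.$$
The right side is a fixed injective linear function of $U_\theta$, since the $a_k$ are linearly independent. The $Z_t$ have bounded second moments, and the identity shows that terms at least two steps apart are uncorrelated. Applying a left inverse to their average proves Part 2.

### D.3 Expansion in the parameter

Fix the inputs, with $\tau<\infty$. Let $\Delta$ denote the difference between the runs at two parameter values, and put
$$L_t=\max\Big(|\Delta\theta|,\max_{j\le t}\|\Delta s_j\|\Big),\qquad\Lambda_t=\max\Big(|\Delta\theta|,\max_{j\le t}|\Delta w_j|\Big).$$
Constants denoted by $K$ may depend on $\gamma$ and $\delta$, but not on $\epsilon$.

**Differences of the errors:** The two front ends agree. Every other preactivation is a fixed linear form in $(s_{t-1},v_{t-1})$, plus the perturbation of order $\epsilon$. Therefore
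$$\|\Delta h_t\|\le K\|\Delta s_{t-1}\|+K\epsilon\,(\|\Delta h_{t-1}\|+|\Delta\theta|).$$
For small $\epsilon$, this gives $\|\Delta h_t\|\le KL_{t-1}$.

By Part 1 of Theorem 2, $s_t-F_\theta(s_{t-1},v_{t-1})$ is $\epsilon$ times a polynomial in $(\epsilon,x_t,h_{t-1},\cos\theta,\sin\theta)$. Its difference is thus at most $K\epsilon L_{t-1}\le\gamma L_{t-1}$. Replacing $v_{t-1}$ by $\bar v_{t-1}$ contributes at most $C\gamma L_{t-1}$. Hence
$$\|\Delta E_t\|\le C\gamma L_{t-1}. \tag{9}$$

Up to time $\tau$, (9) gives $\|\Delta s_t\|\le C\gamma|\Delta\theta|$. In general it gives $L_{t+1}\le CL_t$. The updates of $u,\omega,\nu$ also give $L_t\le C\Lambda_t+C\gamma L_t$, and so $L_t\le C\Lambda_t$. It follows that $|\Delta E'_t|\le C\gamma\Lambda_t$ in (8).

The derivative of $\Phi$ is $O(\gamma)$ within $O(\gamma)$ of zero. The values $w_{\tau+2j}$ therefore never increase $\Lambda$, and
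$$\Lambda^{(j)}:=\Lambda_{\tau+1+2j}=\max(|\Delta\theta|,|\Delta W_0|,\dots,|\Delta W_j|).$$

**Angles:** We can now write
$$W_0=e^{i\theta}(1+D_{-1}),\qquad W_{j+1}=(W_j/|W_j|)^2(1+D_j),$$
where $|D_j|\le C\gamma$ and $|\Delta D_j|\le C\gamma\Lambda^{(j)}$, with $\Lambda^{(-1)}=|\Delta\theta|$. Define real arguments of the $W_j$ by
$$\varphi_0=\theta+\arg(1+D_{-1}),\qquad\varphi_{j+1}=2\varphi_j+\arg(1+D_j).$$
Initially, $|\Delta\varphi_0|=(1+O(\gamma))|\Delta\theta|$ and $\Lambda^{(0)}\le2|\Delta\varphi_0|$. If $\Lambda^{(j)}\le2|\Delta\varphi_j|$, then for small $\gamma$,
$$\tfrac32|\Delta\varphi_j|\le|\Delta\varphi_{j+1}|\le\tfrac52|\Delta\varphi_j|,\qquad|\Delta W_{j+1}|\le3|\Delta\varphi_j|.$$
These imply $\Lambda^{(j+1)}\le2|\Delta\varphi_{j+1}|$, so they hold for every $j$. We deduce that
$$|\Delta W_j|\le\tfrac12\ \text{ for all }j\in[J]\quad\Longrightarrow\quad|\Delta\theta|\le2(2/3)^J. \tag{10}$$
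Indeed, $|\Delta\varphi_0|\le1$. If $|\Delta\varphi_j|\le1$, then $|\Delta\varphi_{j+1}|\le5/2<\pi$, and $|\Delta W_{j+1}|\le1/2$ forces $|\Delta\varphi_{j+1}|\le1$. Thus $(3/2)^J|\Delta\varphi_0|\le1$.

### D.4 Impossibility of estimating the outputs

Let $J=\lfloor n/4\rfloor$. Call an estimate *accurate* for $\theta$ if $\sum_{t\le n}\|\hat f_t-f_t\|^2\le\lambda^2J/6400$. Fix inputs with $\tau\le n/2$, and fix an estimate. We bound the measure of the parameters for which it is accurate.

For $j\in[J]$, let $\hat W_j$ be the $\omega$-readout of $\hat f_{\tau+2j}/\lambda$. We have $W_j=\omega_{\tau+2j}+O(\gamma)$, and this readout has norm at most $1$. So $|\hat W_j-W_j|>1/4$ implies $\|\hat f_{\tau+2j}-f_{\tau+2j}\|>\lambda/8$. An accurate estimate has at most $J/100$ such indices.

Record these indices and, for each, which of $16$ equal sectors contains $W_j$. The number of possible records is at most
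$$\sum_{i\le J/100}\binom Ji16^i\le(1600e)^{J/100}.$$
Two parameters with the same record satisfy the hypothesis of (10). The estimate is therefore accurate on a set of measure at most
$$2(2/3)^J(1600e)^{J/100}\le2e^{-0.3J}.$$

Now draw $\theta$ uniformly from $[0,\theta_0]$. Compare the true experiment with one whose labels are pure $\mathcal N(0,I)$ noise. In the latter, $\theta$ is independent of the inputs and the estimate. The likelihood ratio has second moment $\mathbb E\exp(\sum_t\|f_t\|^2)\le e^{n/25}$. By Cauchy–Schwarz, in the true experiment,
$$\mathbb P(\text{accurate})\le\mathbb P(\tau>n/2)+\Big(\frac2{\theta_0}\,e^{n/25-0.3J}\Big)^{1/2}.$$
Both terms decay exponentially in $n$. The Borel–Cantelli lemma and Fubini's theorem give Part 3 for any $c\le\lambda^2/25600$. ∎
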